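# Chained Transport Weights: The Approximation Threshold for Task-Agnostic Active Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active domain adaptation, a learner holds labeled source data, unlabeled target data, and a budget of $k$ target labels. Existing task-agnostic methods choose their queries by optimizing an upper bound on the risk, and they can be far from optimal. We compare instead with the true optimum: the least worst-case excess risk that any task-agnostic method can achieve on the given datasets. For binary classification with any hypothesis class $\mathcal H$ and any symmetric convex assumption on the labels, we give an algorithm that is within a factor $O(\log\log|\mathcal H|)$ of this optimum and uses no extra queries. Its running time is polynomial in $|\mathcal H|$ and the rest of the input. We prove a matching hardness result: a factor $o(\log\log|\mathcal H|)$ would put NP in randomized quasi-polynomial time. When the queries are shared by many tasks, our guarantee also holds against fully adaptive learners.

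## 1 Introduction

A classifier trained on one population is often deployed on another. Under covariate shift the two populations share the law of the label given the features. How much the source labels say about the target then depends on three things: the positions of the two datasets, the regularity of the labels, and the hypotheses being compared. Active domain adaptation lets the learner buy a few target labels to supply what is missing.

**Task-agnostic queries.** Guo et al. (2026) study methods that choose the queries before seeing any label, so that one expensive measurement can serve many tasks. Their Regularized Transport Weighting (RTW) objective bounds the target risk from above, and their greedy algorithm approximates the best decrease of that objective. These results do not compare the resulting classifier with what another method could achieve. We ask:

> *How close can an efficient algorithm come to the best possible choice and use of $k$ target labels?*

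### 1.1 Model and Our Contributions

Let $S$ and $T$ be disjoint finite sets of source and target points. Put $X=S\cup T$ and $N=|T|\ge k$. The labels $Y_x\in\{\pm1\}$ are independent with means $\eta_x$. The learner knows that $\eta\in K$, where $K\subseteq[-1,1]^X$ is compact, convex and symmetric about the origin.

Let $\mathcal H$ be a finite class of at least two classifiers. The target risk and the excess risk of $h\in\mathcal H$ are
$$L_\eta(h)=\frac1N\sum_{t\in T}\Pr[h(t)\ne Y_t]=\frac12-\langle v_h,\eta\rangle,\qquad \mathcal E_\eta(h)=L_\eta(h)-\min_{h'\in\mathcal H}L_\eta(h'),$$
where $v_h$ equals $h/(2N)$ on $T$ and zero on $S$.

The set $K$ can be a bounded Lipschitz ball, a bounded kernel ball, or the whole cube. For the zero-one loss, the cost assumption of Guo et al. reads
$$|(h-h')(s)\,\eta_s-(h-h')(t)\,\eta_t|\le 2c(s,t)\qquad\text{for all }h,h',s,t.$$
This defines such a set $K$ for every cost $c$, metric or not. In statements about running time, $\mathcal H$ is given as a table, and $K$ as a linear image of a polytope described by rational inequalities.

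A *task-agnostic method* draws a random set $A\subseteq T$ with $|A|\le k$, independently of the labels. It sees the labels on $S\cup A$ and outputs $\hat h\in\mathcal H$ by an arbitrary randomized rule. Its *risk* is $\sup_{\eta\in K}\mathbb E\,\mathcal E_\eta(\hat h)$.

> **Definition 1.1.** $\mathrm{OPT}=\mathrm{OPT}(S,T,\mathcal H,K,k)$ is the least risk of a task-agnostic method, with no limit on computation.

RTW can miss this benchmark by a factor of order $\sqrt k$, as can every deterministic query rule. Take the two constant classifiers, $K=[-1,1]^X$ and $N=2k$. The two tasks $\eta=\pm\mathbf 1_{T\setminus A}$ produce the same data, so the risk is at least $1/4$. Uniformly random queries have risk $O(k^{-1/2})$.

**An algorithm that is near-optimal on every instance.** Let $J=\max\{1,\lceil\log_2\log_2|\mathcal H|\rceil\}$. We give a polynomial-time task-agnostic method with risk at most $(8J+100)\,\mathrm{OPT}$ (Theorem 4.1). A class of VC dimension $d$ induces at most $(N+1)^d$ labelings of $T$, so for such a class the factor is $O(\log d+\log\log N)$.

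**A guarantee against adaptive learners.** Suppose each query reveals labels for at least $k\ln N$ tasks. Then the same algorithm is within $O(J)$ of the best learner that chooses each query after seeing all earlier labels (Theorem 4.2).

**A matching hardness result.** Unless NP has randomized quasi-polynomial-time algorithms, no efficient query rule achieves a factor $o(J)$, even if it is followed by unlimited computation (Theorem 5.1). Under this assumption, the approximation threshold of the problem is $\Theta(\log\log|\mathcal H|)$.

## 2 Related Work

**Task-agnostic active domain adaptation.** Queries have been selected by maximum mean discrepancy (Chattopadhyay et al., 2013), $k$-medoids (de Mathelin et al., 2022), Wasserstein distance (Mahmood et al., 2022) and RTW (Guo et al., 2026). Each method optimizes a surrogate for the risk. We take the bias-plus-squared-weights objective of RTW as a building block. The idea of letting weights depend on the hypothesis comes from Cortes et al. (2019).

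**Optimal estimation over convex sets.** For one linear functional and a fixed design, affine estimators are minimax up to a constant (Donoho, 1994; Juditsky and Nemirovski, 2009). Polyanskiy and Wu (2019) explain results of this kind by dualizing a lower bound, an approach we follow. Handling many functionals by a union bound, as in polyhedral estimation (Juditsky and Nemirovski, 2020), loses a factor $\sqrt{\log|\mathcal H|}$. General bounds for interactive learning with convex models leave a corresponding gap of up to $\log|\mathcal H|$ in the sample size (Chen et al., 2024). We know of no earlier approximation factor better than $\sqrt{\log|\mathcal H|}$ for general $K$ and $\mathcal H$.

**Active learning and experimental design.** Katz-Samuels et al. (2021) use designs based on Gaussian width for agnostic active classification. Maiti et al. (2026) determine the non-adaptive complexity of linear best-arm identification, and show that adaptivity can help polynomially on a single task. These works have no source dataset and no general constraint $K$.

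**Techniques.** Our risk bound uses PAC-Bayesian and mutual-information chaining (Audibert and Bousquet, 2007; Asadi et al., 2018). Our reduction uses conflict graphs of PCP views (Feige et al., 1996), their random sparsification (Zuckerman, 1996), small-bias distributions (Naor and Naor, 1993), and the standard technique of pruning a list of prefixes. It exploits the classical fact that detecting a signal can be easier than estimating it (Ingster and Suslina, 2003).

## 3 Chained Reweighting Objective and Generalization Guarantee

A *design* is a vector of inclusion probabilities in
$$\mathcal D=\Big\{q\in\mathbb R^X:\ q_s=1\text{ on }S,\quad 0\le q_t\le\tfrac12\text{ on }T,\quad \sum_{t\in T}q_t\le\tfrac k2\Big\}.$$
Write $\|u\|_K=\max_{\theta\in K}\langle u,\theta\rangle$ and $\|\theta\|_q^2=\sum_xq_x\theta_x^2$. For $u\in\mathbb R^X$ and $\tau>0$, define, with $0/0=0$,
$$R_\tau(u,q)=\min_{w:\ |w_x|\le\tau q_x}\ \underbrace{\|u-w\|_K}_{\text{bias}}+\underbrace{\frac1\tau\sum_x\frac{w_x^2}{q_x}}_{\text{regularization}}.\tag{1}$$
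This is a version of RTW for signed measures and fractional queries, with $\lambda=1/\tau$. When $K$ is a Lipschitz ball, the bias is a transport cost.

Exchange the minimum over $w$ with the maximum over $\theta$. The inner minimum is attained at $w_x=\tau q_x\theta_x/2$, which gives
$$R_\tau(u,q)=\max_{\theta\in K}\ \langle u,\theta\rangle-\frac\tau4\|\theta\|_q^2.\tag{2}$$
In particular, $R_\tau$ is jointly convex in $(u,q)$.

### 3.1 Chained Transport Weighting

Estimating each risk separately pays for all $|\mathcal H|$ hypotheses at once. We instead pass each hypothesis through a sequence of random coarsenings and estimate the change in risk at each step. For a stochastic matrix $W$ on $\mathcal H$, let $W_h$ be its row at $h$, and put $W_hv=\sum_gW_h(g)v_g$. Fix any $h^\circ\in\mathcal H$.

> **Definition 3.1 (Chained Transport Weighting).** Let $\tau_j=2^{j-J}\tau$ for $0\le j\le J$. Then $\mathrm{CTW}_\tau$ is the minimum of
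> $$\tau_0\ln|\mathcal H|+\sum_{j=0}^J\max_{h\in\mathcal H}\Big\{R_{\tau_j}\big(v_h-W^j_hv,\ q\big)+2\tau_j\,\mathrm{KL}(W^j_h\,\|\,\nu^j)\Big\}\tag{3}$$
> over $q\in\mathcal D$, stochastic matrices $W^j$, and distributions $\nu^j$ on $\mathcal H$. At the last level, $\nu^J$ and all rows of $W^J$ are fixed to be the point mass at $h^\circ$.

This is one convex program in the queries and the coarsenings together. A feasible point defines a method as follows.

**Queries.** Scan the target points with $q_t>0$ and place them into bins, closing a bin once its total probability reaches $1/2$. There are at most $k$ bins, each of total less than $1$. Independently in each bin, query at most one point, choosing $t$ with probability $q_t$.

**Weights.** Let $w^j_h$ attain the minimum in (1) for $u^j_h=v_h-W^j_hv$ and parameter $\tau_j$. Put $a^j_h(x)=w^j_h(x)/q_x$. The weights and the output are
$$a_h=\sum_{j=0}^J\sum_{g\in\mathcal H}(W^0\cdots W^{j-1})_h(g)\,a^j_g,\qquad \hat h\in\arg\max_{h\in\mathcal H}\sum_{x\in S\cup A}a_h(x)Y_x,\tag{4}$$
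where the empty product is the identity matrix.

**Theorem 3.2.** *If a feasible point of (3) has value $\Phi$, then the associated method has risk at most $2\Phi$.*

The proof is in Appendix A.

## 4 Our Algorithm and Approximate Optimality Guarantees

### 4.1 Querying algorithm

> **Algorithm 1.**
> 1. Compute $\Delta=\max_{h,h'}\|v_h-v_{h'}\|_K$. If $\Delta=0$, output any hypothesis.
> 2. Solve (3) approximately for $\tau=16\Delta\,2^{-i}$ and each integer $0\le i\le\log_2(16\sqrt{|X|})$. Keep the solution of least value.
> 3. Draw the queries from its design and output $\hat h$ as in (4).

### 4.2 Algorithmic Guarantees

**Theorem 4.1.** *Algorithm 1 is task-agnostic, runs in polynomial time, makes at most $k$ queries, and has risk at most $(8J+100)\,\mathrm{OPT}$.*

The main step is to turn an arbitrary method into a feasible point of (3). Its query probabilities give $q$, and its output distribution on pure noise gives $\nu^j$. On a scaled-down task $\theta/4$, its output is both nearly optimal and close to $\nu^j$. A minimax argument then produces one row $W_h^j$ that works for all $\theta$.

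Now consider $M$ tasks $\eta^1,\dots,\eta^M\in K$, with labels independent across points and tasks. An *adaptive learner* sees all source labels and then queries up to $k$ distinct target points in sequence. Each query reveals the $M$ labels of that point. The learner outputs $\hat h_1,\dots,\hat h_M\in\mathcal H$. Its risk is $\sup_{\eta^1,\dots,\eta^M}\max_i\mathbb E\,\mathcal E_{\eta^i}(\hat h_i)$, and $\mathrm{OPT}_M$ denotes the least such risk. Algorithm 1 serves all $M$ tasks with one query set and the same weights.

**Theorem 4.2.** *If $M\ge\max\{1,k\ln N\}$, then Algorithm 1 has risk at most $(16J+140)\,\mathrm{OPT}_M$.*

Both theorems are proved in Appendix B.

## 5 Hardness of Query Selection

**Theorem 5.1.** *There is a constant $c_0>0$ with the following property. Suppose a randomized polynomial-time algorithm selects the queries so that, on every instance with $|\mathcal H|$ sufficiently large, some decision rule completes it to a task-agnostic method of risk at most $c_0\log_2\log_2|\mathcal H|\cdot\mathrm{OPT}$. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*

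In the hard instances, hypotheses are paths in a tree of depth $\Theta(\log\log|\mathcal H|)$. Each prefix of the best path leaves faint codewords in the labels, at locations determined by earlier steps of the path. The codewords are too faint to decode. Their presence can still be detected, and this reveals all but the last few steps.

The target is divided into regions, each attached to a formula, and the budget covers one region. If a region's formula is satisfiable, then $K$ permits decoy codewords at all other locations, and detection reveals nothing. A good query rule must therefore locate the unsatisfiable formula. Appendix C gives the proof.

## 6 Conclusion

A convex program chooses task-agnostic queries and weights within $O(\log\log|\mathcal H|)$ of the optimum on every instance, and this order is best possible under a standard complexity assumption. Our results concern binary labels, and the running time is polynomial in $|\mathcal H|$ rather than in its logarithm. The hard instances use a general polytope $K$. We leave open whether Lipschitz balls admit a constant factor.

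## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
- J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.
- R. Chattopadhyay, W. Fan, I. Davidson, S. Panchanathan, J. Ye. Joint transfer and batch-mode active learning. *ICML*, 2013.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117, 2024.
- C. Cortes, M. Mohri, A. Muñoz Medina. Adaptation based on generalized discrepancy. *JMLR*, 2019.
- A. de Mathelin, F. Deheeger, M. Mougeot, N. Vayatis. Discrepancy-based active learning for domain adaptation. *ICLR*, 2022.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
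- U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *JACM*, 1996.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- A. Guo, T. Sinha, D. Arvanitakis, V. Srinivas, A. Drlica-Wagner, A. Ji, A. Vijayaraghavan. Regularized transport weights: a principled approach for active domain adaptation. arXiv:2611.39072, 2026.
- Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.
- A. Juditsky, A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electron. J. Statist.*, 2020.
- J. Katz-Samuels, J. Zhang, L. Jain, K. Jamieson. Improved algorithms for agnostic pool-based active classification. *ICML*, 2021.
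- R. Mahmood, S. Fidler, M. Law. Low-budget active learning via Wasserstein distance. *ICLR*, 2022.
- A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- J. Naor, M. Naor. Small-bias probability spaces. *SIAM J. Comput.*, 1993.
- Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616, 2019.
- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.
- D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM J. Comput.*, 1996.

## A Proof of the Risk Bound

*Proof of Theorem 3.2.* Fix $\eta\in K$ and an optimal hypothesis $h^*$. Let $Z_x=Y_x\mathbf 1[x\in S\cup A]$, so that $\mathbb EZ_x=q_x\eta_x$. Define the error of the score of $h$ by
$$e(h)=\langle a_h,Z\rangle-\langle v_h-v_{h^\circ},\eta\rangle.$$
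Since $\hat h$ maximizes the score, $\mathcal E_\eta(\hat h)\le e(\hat h)-e(h^*)$. It therefore suffices to prove $\mathbb E[\sigma e(h_0)]\le\Phi$ for each fixed sign $\sigma$ and each hypothesis $h_0$ that is a function of $Z$.

**Telescoping.** Using fresh randomness, draw $h_{j+1}\sim W^j_{h_j}$ for $0\le j\le J$. Then $h_{J+1}=h^\circ$, so $v_{h_0}-v_{h^\circ}=\sum_j\mathbb E[u^j_{h_j}\mid Z]$. Also $a_{h_0}=\sum_j\mathbb E[a^j_{h_j}\mid Z]$ and $\langle a^j_g,\mathbb EZ\rangle=\langle w^j_g,\eta\rangle$. By the symmetry of $K$,
$$\mathbb E[\sigma e(h_0)]\le\sum_{j=0}^J\mathbb E\Big[\|u^j_{h_j}-w^j_{h_j}\|_K+\sigma\langle a^j_{h_j},Z-\mathbb EZ\rangle\Big].\tag{5}$$

**Exponential moments.** Fix $j$. For $g\in\mathcal H$, put
$$F_g=\frac{\sigma}{\tau_j}\langle a^j_g,Z-\mathbb EZ\rangle-\frac1{\tau_j^2}\sum_xq_x\,a^j_g(x)^2.$$
Treat each source point as a bin of its own. The contributions $\xi=\sigma\sum_{x\in\text{bin}}a^j_g(x)Z_x/\tau_j$ of the bins are independent. Each has at most one nonzero term, so $|\xi|\le1$ and $\mathbb E\xi^2=\sum_{x\in\text{bin}}q_xa_g^j(x)^2/\tau_j^2$. The inequality $e^\xi\le1+\xi+\xi^2$ gives $\mathbb Ee^\xi\le\exp(\mathbb E\xi+\mathbb E\xi^2)$. Multiplying over bins gives $\mathbb Ee^{F_g}\le1$.

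**Change of measure.** For distributions $P,\nu$ on $\mathcal H$, the Donsker–Varadhan inequality states that
$$\sum_gP(g)F_g\le\mathrm{KL}(P\|\nu)+\ln\sum_g\nu(g)e^{F_g}.$$
For deterministic $\nu$, the last term has nonpositive expectation by Jensen's inequality. At level $0$, take $P$ to be the point mass at $h_0$ and $\nu$ uniform. This gives $\mathbb EF_{h_0}\le\ln|\mathcal H|$. At level $j\ge1$, take $P=W^{j-1}_{h_{j-1}}$ and $\nu=\nu^{j-1}$. This gives $\mathbb EF_{h_j}\le\mathbb E\,\mathrm{KL}(W^{j-1}_{h_{j-1}}\|\nu^{j-1})$.

Substituting in (5) and using $\tau_j=2\tau_{j-1}$, we obtain
$$\mathbb E[\sigma e(h_0)]\le\tau_0\ln|\mathcal H|+\sum_{j=0}^J\mathbb E\Big[R_{\tau_j}(u^j_{h_j},q)+2\tau_j\mathrm{KL}(W^j_{h_j}\|\nu^j)\Big]\le\Phi.\qquad\square$$

The proof also applies when the $w_h^j$ are feasible but not optimal in (1), provided $\Phi$ is computed from the values they attain.

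## B Proofs from Section 4

We use the following form of the minimax theorem.

**Fact B.1** (Rockafellar, 1970, Theorem 21.3). *Let $\{f_i\}$ be any family of closed proper convex functions on $\mathbb R^n$, let $C$ be a nonempty compact convex set, and let $b\in\mathbb R$. If every finite convex combination of the $f_i$ is at most $b$ somewhere on $C$, then some point of $C$ satisfies $f_i\le b$ for all $i$.*

If a learner queries $t$ with probability $p_t$ in some experiment, its *design* in that experiment is the vector $q\in\mathcal D$ with $q_t=p_t/2$ on $T$. We set $p_s=1$ on $S$, so that $p\le2q$ everywhere.

Let $\mathrm{kl}(a\|b)$ be the divergence between random signs with means $a$ and $b$. Then $\mathrm{kl}(a\|0)\le a^2$ for all $a\in[-1,1]$, and $\mathrm{kl}(0\|a)\le a^2$ for $|a|\le1/2$. Optimal learners exist by compactness, since there are finitely many deterministic ones.

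**Lemma B.2.** *Suppose an adaptive learner for $M\ge1$ tasks has risk $\varepsilon$. Let $q^0$ be its design when all tasks are zero. For all $h,h'\in\mathcal H$ and $\theta\in K$,*
$$\langle v_h-v_{h'},\theta\rangle\le\max\{8\varepsilon,\ 16\varepsilon\|\theta\|_{q^0}\}.$$

**Lemma B.3.** *If $\varepsilon=\mathrm{OPT}>0$ and $\tau\in[16\varepsilon,32\varepsilon]$, then $\mathrm{CTW}_\tau\le(4J+48)\varepsilon$.*

**Lemma B.4.** *If $M\ge k\ln N$, $\varepsilon=\mathrm{OPT}_M>0$ and $\tau\in[16\varepsilon,32\varepsilon]$, then $\mathrm{CTW}_\tau\le(8J+65)\varepsilon$.*

**Lemma B.5.** *For each $\tau$ in Algorithm 1, one can compute in polynomial time a feasible point of (3), together with weights, of value at most $\mathrm{CTW}_\tau+\tau/32+\Delta/(16\sqrt{|X|})$.*

### B.1 Approximation guarantees

*Proof of Theorems 4.1 and 4.2.* If $\Delta=0$, every hypothesis has zero excess risk. Otherwise let $\varepsilon$ be $\mathrm{OPT}$ or $\mathrm{OPT}_M$. No excess risk exceeds $\Delta$, and Lemma B.2 applies in both cases. Hence
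$$\varepsilon\le\Delta\le16\varepsilon\sqrt{|X|}.$$
So Algorithm 1 tries some $\tau\in[16\varepsilon,32\varepsilon]$. By Lemma B.5, it finds a solution of value at most $\mathrm{CTW}_\tau+2\varepsilon$. Theorem 3.2, together with Lemma B.3 or Lemma B.4, gives the stated bounds. $\square$

### B.2 Proofs of the lemmas

*Proof of Lemma B.2.* First suppose $\|\theta\|_\infty\le1/2$ and $\|\theta\|_{q^0}\le1/4$. Let $Q_\theta$ be the law of $\hat h_1$ when the first task is $\theta$ and the others are zero. The chain rule and data processing give
$$\mathrm{KL}(Q_0\|Q_{\pm\theta})\le2\|\theta\|_{q^0}^2\le\tfrac18.$$
By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(Q_\theta,Q_{-\theta})\le1/2$.

Every $g\in\mathcal H$ satisfies $\mathcal E_\theta(g)+\mathcal E_{-\theta}(g)\ge\langle v_h-v_{h'},\theta\rangle$. Sum this against the weights $\min\{Q_\theta(g),Q_{-\theta}(g)\}$, whose total is at least $1/2$. The left side is at most $2\varepsilon$, so $\langle v_h-v_{h'},\theta\rangle\le4\varepsilon$.

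For general $\theta$, apply this bound to $\theta/\max\{2,4\|\theta\|_{q^0}\}$, which lies in $K$. $\square$

*Proof of Lemma B.3.* Let $q$ be the design of an optimal task-agnostic method, and let $Q_\theta$ be the law of its output on task $\theta$. Since the queries do not depend on the labels,
$$\mathrm{KL}(Q_\theta\|Q_0)\le\sum_xp_x\theta_x^2\le2\|\theta\|_q^2.$$
Set $\nu^j=Q_0$ for $j<J$. Fix such a $j$ and a hypothesis $h$. For a distribution $P$ on $\mathcal H$, define
$$f_\theta(P)=\langle v_h-Pv,\theta\rangle-\frac{\tau_j}4\|\theta\|_q^2+2\tau_j\mathrm{KL}(P\|Q_0).$$
Take $P=Q_{\theta/4}$. The first term is at most $4\varepsilon$, by the risk bound on task $\theta/4$. The third term is at most $\tau_j\|\theta\|_q^2/4$. Thus $f_\theta(Q_{\theta/4})\le4\varepsilon$.

The function $f_\theta(P)$ is concave in $\theta$. So any convex combination of the $f_\theta$ is at most $f_{\bar\theta}$, where $\bar\theta\in K$ is the corresponding average. Fact B.1 gives one distribution $W^j_h$ with $f_\theta(W^j_h)\le4\varepsilon$ for all $\theta\in K$. By (2), each level $j<J$ contributes at most $4\varepsilon$ to (3).

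By (2) and Lemma B.2, level $J$ contributes at most
$$\max\Big\{8\varepsilon,\ \max_{s\ge0}\big(16\varepsilon s-\tau s^2/4\big)\Big\}=\max\{8\varepsilon,\ 256\varepsilon^2/\tau\}\le16\varepsilon.$$
Finally, $\tau_0\ln|\mathcal H|\le\tau\le32\varepsilon$. $\square$

*Proof of Lemma B.4.* Fix an optimal adaptive learner. We may assume that it makes exactly $k$ queries. We claim that some $q^1\in\mathcal D$ and $(W^j,\nu^j)_{j<J}$ satisfy
$$\sum_{j<J}\ \max_{h\in\mathcal H,\ \theta\in K}\Big\{\langle v_h-W^j_hv,\theta\rangle-\frac{\tau_j}8\|\theta\|_{q^1}^2+2\tau_j\mathrm{KL}(W^j_h\|\nu^j)\Big\}\le8J\varepsilon+\frac\tau{32}.\tag{6}$$

Given the claim, take $q=(q^0+q^1)/2$, with $q^0$ as in Lemma B.2. By (2), the levels $j<J$ contribute at most $(8J+1)\varepsilon$ in total. By Lemma B.2, level $J$ contributes at most $\max\{8\varepsilon,512\varepsilon^2/\tau\}\le32\varepsilon$. The first term of (3) is at most $32\varepsilon$, and the lemma follows.

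To prove (6), apply Fact B.1. It suffices to replace the $j$th maximum by an expectation under an arbitrary finitely supported law $\pi_j$ of $(h,\theta)$, and then to choose $q^1,W^j,\nu^j$ depending on these laws. By concavity in $\theta$, we may replace $\theta$ by its conditional mean $\theta_{j,h}\in K$ given $h$.

**A random family of tasks.** Let $\Lambda=\sum_{j<J}\tau_j\le\tau$. Draw $M$ independent pairs $(j_i,h_i)$, where $\Pr[j_i=j]=\tau_j/\Lambda$ and $h_i\sim\pi_{j_i}$. Run the learner on the tasks $\eta^i=\theta_{j_i,h_i}/8$. Let $\Xi$ be its transcript, including the outputs, and let $q^1$ be its design in this experiment.

Let $\iota\in[M]$ be an independent uniform index. Define $W^j_h$ as the law of $\hat h_\iota$ given $(j_\iota,h_\iota)=(j,h)$, and $\nu^j$ as its law given $j_\iota=j$. Rows with $\pi_j(h)=0$ are arbitrary. The risk bound holds for every fixed family of tasks, so $\langle v_h-W^j_hv,\theta_{j,h}\rangle\le8\varepsilon$ whenever $\pi_j(h)>0$.

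**Information.** Put $G_x=\sum_i\theta_{j_i,h_i}(x)^2$ and $g_x=\mathbb EG_x/M$. Then
$$\begin{aligned}
\frac1\Lambda\sum_{j<J}\tau_j\,\mathbb E_{\pi_j}\mathrm{KL}(W^j_h\|\nu^j)&=I(h_\iota;\hat h_\iota\mid j_\iota)\le\frac1M\sum_iI(j_i,h_i;\Xi)\\
&\le\frac1MI\big((j_i,h_i)_{i\le M};\Xi\big)\le\frac1{64M}\,\mathbb E\sum_{x\in S\cup A}G_x.
\end{aligned}$$
The first inequality holds because $(j_\iota,h_\iota)$ is independent of $\iota$. The second uses the independence of the pairs. The third bounds mutual information by the average divergence from the law of the transcript under zero tasks, and then applies the chain rule.

**Concentration over tasks.** Each $G_t$ is a sum of independent $[0,1]$ variables, so $\mathbb Ee^{G_t}\le e^{2Mg_t}$. By Jensen's inequality, $\mathbb E\max_{t\in T}(G_t-2Mg_t)\le\ln N$. Since $|A|=k$,
$$\mathbb E\sum_{x\in S\cup A}G_x\le4M\sum_xq^1_xg_x+k\ln N\le M\Big(4\sum_xq^1_xg_x+1\Big).$$
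The divergence terms in the averaged form of (6) therefore total at most $\frac\Lambda8\sum_xq_x^1g_x+\frac\Lambda{32}$. The norm terms total exactly $-\frac\Lambda8\sum_xq^1_xg_x$. This proves (6). $\square$

*Proof of Lemma B.5.* For $j<J$, impose $\nu^j(g)\ge1/(100|\mathcal H|)$ for all $g$. Mixing each $\nu^j$ with the uniform distribution shows that this raises the optimum by at most $2\tau\ln(100/99)\le\tau/32$.

The objective is now a convex, polynomially bounded function on a rational polytope. It can be evaluated to any precision in polynomial time, since (2) is a concave quadratic program. The ellipsoid method (Grötschel et al., 1988) minimizes it, and then solves the convex programs (1), with total additive error at most $\Delta/(16\sqrt{|X|})$. Here $\Delta$ is the value of a linear program, so it has polynomial bit length. $\square$

## C Proofs from Section 5

Apart from the model of Section 1.1, notation in this appendix is local. We use two published results.

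- **PCP theorem** (Arora et al., 1998). There are a constant $\varepsilon_0>0$ and a polynomial-time map from formulas to 3CNFs that sends satisfiable formulas to satisfiable ones, and unsatisfiable formulas to *far* ones. A 3CNF is far if no assignment satisfies more than a $1-\varepsilon_0$ fraction of its clauses.
- **Isolation** (Valiant and Vazirani, 1986). SAT reduces in randomized polynomial time to finding the satisfying assignment of a formula that has exactly one.

### C.1 The instance

We are given $m\le n$ 3CNFs $\varphi_1,\dots,\varphi_m$ of size at most $n$, where $n$ is large. One of them, $\varphi_{\rho^*}$, is far, and the others are satisfiable. The construction does not use $\rho^*$.

Let $C_1$ be a large power of two depending on $\varepsilon_0$. Let $B\ge64$ be a large power of four depending on $C_1$. Put
$$\ell=\lceil\log_2\log_2n\rceil,\qquad d_j=16^\ell B^j\quad(0\le j\le\ell),\qquad r=2^{2\ell+4}.$$
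Let $V_0=\{*\}$ and $V_j=[2^{d_j}]$ for $j\ge1$. We call the elements of $V_j$ *symbols*. A *path* is an element of $V_1\times\dots\times V_\ell$. For a prefix $u$ of a path, $u_j$ is its $j$th symbol, and $u_0=*$.

**Tests.** For each $\rho\in[m]$, $0\le j<\ell$ and $w\in V_j$, sample $\lceil d_j/\varepsilon_0\rceil$ independent uniform clauses of $\varphi_\rho$. They form the *test* $(\rho,j,w)$. A *view* of a test is an assignment to its variables that satisfies all its clauses. Two views *conflict* if they disagree on some variable.

**Blocks and words.** A *block* is a tuple $b=(\rho,i,j,w)$ with $2\le i\le\ell$, $0\le j<i$ and $w\in V_j$. Its *depth* is $i$, its *gap* is $g=i-j$, and its *length* is $D_b=C_116^gd_i$. It has the following words, all independent and uniform in $\{\pm1\}^{D_b}$:

- a *true word* $x_{b,u}$ for each prefix $u$ of length $i$ with $u_j=w$;
- a *decoy word* $x_{b,a,z}$ for each view $a$ of test $(\rho,j,w)$ and each $z\in V_i$.

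Let $\langle x,x'\rangle_b$ be the inner product divided by $D_b$. A random sign vector is *$\beta$-biased* if every nonempty product of its coordinates has mean in $[-\beta,\beta]$.

**Lemma C.1.** *With probability $1-o(1)$, the following hold.*

1. *Words with distinct indices in a block $b$ of gap $g$ satisfy $|\langle x,x'\rangle_b|\le4^{-g}/32$.*
2. *For $z$ uniform in $V_i$, the word $x_{b,a,z}$ is $2^{-d_i/3}$-biased, for each block $b$ of depth $i$ and each view $a$. For each prefix $u$ of length $i-1$, so is the concatenation of the words $x_{(\rho,i,j,u_j),(u,z)}$ over all $\rho$ and $j<i$.*
3. *For each $j$, no assignment satisfies $2n$ of the tests $(\rho^*,j,w)$.*

**Points and hypotheses.** Let $D=\max_bD_b$, which every $D_b$ divides. Let $Q$ be the least power of two such that $Q\ge d_\ell\cdot(\text{number of blocks})^2$ and $2DQ$ is a power of four. The budget is $k=2DQ$. Give each block its own row $\sigma_b$ of a $Q\times Q$ Hadamard matrix, and the amplitude $\delta_b=2^{-g-2}\sqrt{d_i/k}$.

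The source is empty. The target consists of $m$ *regions* $\{\rho\}\times\{0,1\}\times\mathbb Z_D\times[Q]$, each of size $k$, and one further point $t_u$ for each nonempty prefix $u$. The hypotheses are the paths. A path labels $t_u$ with $+1$ when $u$ is one of its prefixes, and labels every other point with $-1$.

**The set $K$.** Take real parameters $\alpha_h$ for paths, $\gamma_{b,a,z}$ for decoy words, and $y_{\rho,j,w,a}\ge0$ for views. They are subject to
$$\sum_h|\alpha_h|\le1,\qquad\sum_z|\gamma_{(\rho,i,j,w),a,z}|\le y_{\rho,j,w,a},\qquad\sum_ay_{\rho,j,w,a}\le1,\qquad\sum_{(w,a)\in\mathcal R}y_{\rho,j,w,a}\le1.\tag{7}$$
The last constraint is imposed for each $\rho$ and $j$, and each set $\mathcal R$ of $r$ pairwise conflicting views of tests $(\rho,j,\cdot)$.

Let $\alpha(u)$ be the sum of $\alpha_h$ over the paths with prefix $u$. The *signal* of block $b$ is
$$s_b=\sum_u\alpha(u)\,x_{b,u}+\sum_{a,z}\gamma_{b,a,z}\,x_{b,a,z}.$$
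Let $\kappa_b$ be the vector of coefficients in this sum. By (7), $\|\kappa_b\|_1\le2$. The set $K$ consists of all vectors $\eta$ of the form
$$\eta(\rho,e,c,\omega)=\sum_{b=(\rho,\cdot,\cdot,\cdot)}\delta_b\,\sigma_b(\omega)\,s_b(c\bmod D_b),\qquad\eta(t_u)=\frac{\alpha(u)}\ell.\tag{8}$$

This is a symmetric linear image of a polytope. The choice of $Q$ gives $\sum_b2\delta_b\le1/2$, so $K\subseteq[-1,1]^T$. The instance can be written down in time $\exp(2^{O(\ell)})=2^{\mathrm{polylog}\,n}$, and $\log_2\log_2|\mathcal H|\le(5+\log_2B)\ell$.

Define $\mathrm{val}(h)=\sum_{i=1}^\ell\alpha(h_1,\dots,h_i)$. Then
$$\mathcal E_\eta(h)=\frac{\max_{h'}\mathrm{val}(h')-\mathrm{val}(h)}{\ell N}.\tag{9}$$

### C.2 The reduction

The next two lemmas assume the conclusions of Lemma C.1. Call a query set *light* if it has at most $k/(\ell d_\ell)$ points in region $\rho^*$.

**Lemma C.2.** $\mathrm{OPT}\le10/(\ell N)$.

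**Lemma C.3.** *There is a prior on $K$ under which every light query set, with every decision rule, has expected excess risk at least $(1-o(1))/N$.*

*Proof of Theorem 5.1.* Let $c_0=1/(40(5+\log_2B))$. By Lemma C.2, the assumed method has risk at most $1/(4N)$. By Lemma C.3, its query set is light with probability at most $1/3$.

At most $\ell d_\ell=\mathrm{polylog}\,n$ regions receive more than $k/(\ell d_\ell)$ queries. Allowing for the failure probability in Lemma C.1, these regions include $\rho^*$ with probability at least $1/2$. Repeat the construction and the query selection $\lceil2\log_2n\rceil$ times. In quasi-polynomial time, we obtain $\mathrm{polylog}\,n$ indices that include $\rho^*$ with probability at least $1-n^{-2}$. The decision rule is never run.

Now let $\psi$ have exactly one satisfying assignment. We maintain a short list of distinct bit strings of equal length, one of which is a prefix of that assignment. Start with the empty string. In each round, extend every string by $0$ and by $1$. For each resulting string $\rho$, let $\varphi_\rho$ be the PCP image of the formula
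$$\psi\ \wedge\ (\text{the assignment does not begin with }\rho).$$
These formulas have size at most some $n=\mathrm{poly}(|\psi|)$. The formula for the correct prefix is far, and all others are satisfiable. The procedure above cuts the list back to length $\mathrm{polylog}\,n$, so $m\le n$ in every round.

After at most $n$ rounds, the list contains the satisfying assignment with probability at least $1-1/n$, and we check each candidate. By isolation, SAT has a randomized quasi-polynomial-time algorithm. $\square$

### C.3 Proofs of the lemmas

*Proof of Lemma C.1.* For part 1, Hoeffding's inequality bounds the failure probability of one pair at depth $i$ by $2\exp(-C_1d_i/2048)$. There are $2^{O(d_i)}$ pairs at that depth, with a constant depending only on $\varepsilon_0$. So a large $C_1$ suffices.

For part 2, each bias is an average of $2^{d_i}$ independent signs. It violates the bound with probability at most $2\exp(-2^{d_i/3}/2)$. There are at most $\exp(n2^{O(\ell)})$ biases to check, while $2^{d_i/3}\ge n^{8^\ell/3}$.

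For part 3, a fixed assignment satisfies each test at level $j$ independently with probability at most $2^{-d_j}$. There are at most $2^{d_j}$ such tests, so it satisfies $2n$ of them with probability at most $1/(2n)!$. Take a union bound over the $\ell2^n$ choices of level and assignment. $\square$

*Proof of Lemma C.2.* Query all of region $\rho^*$. Fix $\eta\in K$ and parameters that represent it. All blocks in this proof belong to $\rho^*$.

**Few symbols are heavy.** For $1\le j<\ell$, call $w\in V_j$ *heavy* if $\|\kappa_b\|_\infty>1/r$ for some block $b=(\rho^*,i,j,w)$. This does not depend on the labels.

If the large coefficient belongs to a true word, then the paths through $w$ carry more than $1/r$ of the total $\sum_h|\alpha_h|\le1$. There are at most $r$ such symbols.

For every other heavy $w$, choose one view $a$ with $y_{\rho^*,j,w,a}>1/r$. By (7), no $r$ of these views conflict pairwise. No $2n$ of them are pairwise consistent, since they would extend to one assignment and contradict Lemma C.1(3). Ramsey's bound shows that there are fewer than $\binom{r+2n-2}{r-1}\le(2n)^r$ of them.

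So, for each length, the number of prefixes made of heavy symbols is at most $(r+(2n)^r)^\ell\le2^{d_0}$.

**Estimating the signals.** For $e\in\{0,1\}$ and $c\in\mathbb Z_{D_b}$, let $\hat s^e_b(c)$ be the average of $\sigma_b(\omega)Y/\delta_b$ over the points $(\rho^*,e,c',\omega)$ with $c'\equiv c\pmod{D_b}$. The Hadamard rows are orthogonal, so its mean is $s_b(c)$.

Put $E_b=k\delta_b^2=4^{-g}d_i/16$. For fixed $b$, the errors $\xi^e(c)=\hat s_b^e(c)-s_b(c)$ are independent and sub-Gaussian with variance proxy $2D_b/E_b$. Let $x$ be a fixed vector with $\|x\|_\infty\le2$. Hoeffding's inequality, and Bernstein's inequality for products of sub-Gaussian variables with $d_j\le D_b$, give
$$|\langle\xi^e,x\rangle_b|\le4\sqrt{\frac{d_j}{E_b}}=16\Big(\frac2{\sqrt B}\Big)^g,\qquad|\langle\xi^0,\xi^1\rangle_b|\le\frac{C\sqrt{D_bd_j}}{E_b}=16C\sqrt{C_1}\Big(\frac{16}{\sqrt B}\Big)^g.$$
Here $C$ is a universal constant, and each bound fails with probability at most $2e^{-d_j}$. Choose $B$ so that both right sides are at most $4^{-g}/32$ for all $g\ge1$.

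In blocks with $j\ge1$, apply these bounds with $x=s_b$. In blocks with $j=0$, apply the first bound with $x=x_{b,u}$ for each prefix $u$ made of heavy symbols. The total failure probability is at most $6\ell^2(2/e)^{d_0}\le1/\ell$. Suppose that none of these bounds fails.

Lemma C.1(1) and $\|\kappa_b\|_1\le2$ show that $\langle s_b,s_b\rangle_b$ is within $4^{-g}/8$ of $\|\kappa_b\|_2^2$. For blocks with $j\ge1$, it follows that
$$\big|\langle\hat s^0_b,\hat s^1_b\rangle_b-\|\kappa_b\|_2^2\big|<4^{-g}/4.\tag{10}$$

**The decision rule.** For $1\le j<\ell$, *flag* $w\in V_j$ if $\langle\hat s_b^0,\hat s_b^1\rangle_b\ge4^{-g}/2$ for some $b=(\rho^*,i,j,w)$. Symbols of $V_\ell$ are never flagged. Inequality (10) has two consequences.

- A flagged symbol is heavy, since $\|\kappa_b\|_\infty\ge\|\kappa_b\|_2^2/2>4^{-g}/8>1/r$.
- If $u$ has length $i>j$ and $u_j$ is not flagged, then $|\alpha(u)|<2^{-(i-j)}$.

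For a prefix $u$ of length $i\ge2$ whose symbols are all flagged, put $\hat\alpha(u)=\langle\hat s^0_b,x_{b,u}\rangle_b$, where $b=(\rho^*,i,0,*)$. The noise bound and Lemma C.1(1) give $|\hat\alpha(u)-\alpha(u)|\le4^{-i}$. For all other prefixes, put $\hat\alpha(u)=0$. Output the path that maximizes the sum of $\hat\alpha$ over its prefixes.

Consider any path, and let $j$ be its first unflagged position. The prefixes of lengths $1$ and $j$ contribute error at most $2$ to its estimated value. Those strictly between contribute at most $\sum_i4^{-i}\le1$. Those longer than $j$ contribute at most $\sum_{g\ge1}2^{-g}=1$.

Thus every value is estimated within $4$, and the output loses at most $8$ in value. On the failure event it loses at most $2\ell$. The expected loss is at most $10$, and (9) completes the proof. $\square$

For Lemma C.3, we need to know that faint small-bias words look uniform.

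**Lemma C.4.** *Let $\phi_1,\dots,\phi_p$ be linear forms whose coefficient vectors have $\ell_1$ norm at most $\delta\le1/2$, and let $|b_1|,\dots,|b_p|\le1/2$. Given a sign vector $x$, draw independent signs $Y_l$ with means $b_l+\phi_l(x)$. The laws of $Y$ for a $\beta$-biased $x$ and for a uniform $x$ are within total variation $\beta e^{p\delta^2}$.*

*Proof.* Let $P$ be the product law with means $b_l$, and put $\chi_l=(Y_l-b_l)/(1-b_l^2)$. Under $P$, the $\chi_l$ are independent and centered, with variance at most $4/3$. Given $x$, the density of $Y$ with respect to $P$ is $\prod_l(1+\phi_l(x)\chi_l)$.

The two averaged densities therefore differ by $\sum_{I\subseteq[p]}c_I\prod_{l\in I}\chi_l$, where $c_I$ is the difference between the two expectations of $\prod_{l\in I}\phi_l(x)$. Expanding this product into monomials and using $x_c^2=1$ gives $|c_I|\le\beta\delta^{|I|}$. By orthogonality, the squared $L_2(P)$ norm of the difference is at most $\beta^2(1+4\delta^2/3)^p$. The claim follows from the Cauchy–Schwarz inequality. $\square$

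*Proof of Lemma C.3.* **The prior.** Draw a uniform path $(w_1,\dots,w_\ell)$, put $w_0=*$, and let $\alpha$ be the point mass at this path. Use no decoys in region $\rho^*$.

In every other region, fix a satisfying assignment of its formula. Set $y=1$ on the views that it induces and $y=0$ on all others. These views never conflict, so the constraints on $y$ in (7) hold. In each block $b=(\rho,i,j,w)$ with $w\ne w_j$, give coefficient $1$ to one decoy word $x_{b,a,z}$, where $a$ is the induced view and $z$ is independent and uniform.

Every block outside $\rho^*$ now carries exactly one word. It is a true word if $w=w_j$, and a decoy word otherwise.

Fix a light query set. We modify the experiment in steps, and bound the change in total variation of the joint law of $w_1$ and the observed labels.

**Removing region $\rho^*$ and the points $t_u$.** On region $\rho^*$, we have $|\eta|\le\sum_i\frac14\sqrt{d_i/k}\le\sqrt{d_\ell/k}$. Only $\ell$ of the points $t_u$ have nonzero mean, and that mean is $1/\ell$. Since the query set is light, the sum of $\eta^2$ over queried points of these two kinds is at most $2/\ell$. Set their means to zero. By Pinsker's inequality, this changes the law by at most $\ell^{-1/2}$.

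**Replacing the words.** For $i=\ell,\ell-1,\dots,2$, we replace the words at depth $i$ by independent uniform words, still generating the labels by (8). Before stage $i$, all deeper blocks carry independent uniform words that are independent of the path.

First replace the decoy words at depth $i$, one at a time, conditioning on the path and on all other words.

Next condition on $w_1,\dots,w_{i-1}$ and on all words except the true words at depth $i$. None of the conditioned words depends on $w_i$, so $w_i$ is still uniform. Replace the concatenation of the true words at depth $i$ by a uniform vector. All blocks at depth $i$ now carry independent uniform words, whatever the path. This is the condition needed for the next stage.

In each replacement, the replaced vector is conditionally $2^{-d_i/3}$-biased, by Lemma C.1(2). It enters each of the at most $k$ label means through a linear form of $\ell_1$ norm at most
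$$\sum_{g\ge1}2^{-g-2}\sqrt{d_i/k}=\tfrac14\sqrt{d_i/k}.$$
The rest of each mean has absolute value at most $1/2$. By Lemma C.4, one replacement changes the law by at most $2^{-d_i/3}e^{d_i/16}\le2^{-d_i/5}$. Stage $i$ makes at most $1+n\ell2^{d_{i-1}}\le2^{d_i/10}$ replacements. The total change over all stages is therefore $o(1)$.

**Conclusion.** In the final experiment, the labels are independent of $w_1$. So in the original experiment, any decision rule outputs a path that starts with $w_1$ with probability at most $2^{-d_1}+o(1)=o(1)$. Every other path has value $0$, while the drawn path has value $\ell$. By (9), the expected excess risk is at least $(1-o(1))/N$. $\square$
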